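# Ergodic control from a finite window of observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergodic control with partial observations is considered for controls that are a fixed function of the last $N$ observations, with no clock, internal state or record of past actions. For stable discrete time processes with positive transition densities, bounded cost and nonconstant observations, such controls are shown to approach the wide sense optimum. The same is proved for the stabilizable and detectable linear-quadratic-Gaussian problem with positive definite weights and noise covariance. There the exponential rate of the loss is determined from the poles of the optimal compensator, except when the compensator is unstable and a product of its leading poles has modulus one. If a pole lies outside the unit circle, the stationary optimal control is not a function of the past observations and linear window controls stay bounded away from the optimum, yet nonlinear ones approach it exponentially fast.

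## 1. Introduction

Borkar (2003) studies ergodic control with partial observations over the wide sense admissible controls of Fleming and Pardoux (1982), and describes the optimal steady state as a stationary pair of filter and control. The original problem, however, allows only functions of the observations. This article asks whether the steady state can be produced from the observations alone, and how many of them are needed. Thus we consider *$N$-window controls*

$$Z_n=\psi(Y_{n-N+1},\dots,Y_n),\tag{1}$$

with $\psi$ Borel, and compare their best ergodic cost $\gamma_N$ with the wide sense optimum $\gamma$.

For the discrete time model of Borkar (2003) with nonconstant observations, we show that $\gamma_N\to\gamma$. Our main result concerns the stabilizable and detectable linear-quadratic-Gaussian (LQG) problem, with positive definite weights and noise covariance and with the Kalman filter started at its steady state covariance. Let $\lambda_1,\dots,\lambda_q$, $q\ge1$, be the nonzero poles of the optimal compensator, in order of decreasing modulus. Put

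$$h=\sum_i\log^+|\lambda_i|,\qquad b_i=\log^+(1/|\lambda_i|),$$

$$\alpha=\sup\Big\{a\ge0:\ \sum_i(a-b_i)^+\le h,\quad \sum_{i:\,b_i<a}b_i\le h\Big\}.\tag{2}$$

Theorem 6.1 states that $\gamma_N\to\gamma$, and that

$$\gamma_N-\gamma=e^{-2\alpha N+o(N)}\tag{3}$$

if $h=0$ or no product $\lambda_1\cdots\lambda_j$ has modulus one. In the remaining case we obtain exponential upper and lower bounds, which need not agree.

When $h=0$, (3) is the rate obtained by truncating the compensator. When $h>0$, not even the infinite past of the observations determines the stationary optimal control, and linear window controls do not approach $\gamma$ (Theorem 3.1). Nevertheless $\alpha>0$. The unstable poles allow the controller to write $h$ nats per step into its own future observations at an exponentially small cost, and it can use them to store its state.

Earlier finite memory theorems give the controller more information: an internal state in Yu and Bertsekas (2008), and its past actions in Kara and Yüksel (2022) and Demirci et al. (2024). Kutay et al. (2026) show in a finite example that windows of observations can be strictly suboptimal. Linear controls of the form (1) are stable compensators, so there are plants which they cannot stabilize (Youla et al., 1974; see also Adamek et al., 2024). Periodic compensation removes obstructions of this kind (Khargonekar et al., 1985), but needs a clock. We know of no earlier result that gives the rate (3), or convergence of $\gamma_N$ to $\gamma$ when $h>0$.

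Several ideas are borrowed. The advantage of nonlinear controls when information is forgotten goes back to Witsenhausen (1968), and the use of quantization to exploit it to Witsenhausen and to Mitter and Sahai (1999). The role of $h$ as a communication rate is known from feedback coding (Schalkwijk and Kailath, 1966; Elia, 2004). Our random linear code is in the spirit of Sukhavasi and Hassibi (2016), and our substitute for a clock uses the colour reduction of Linial (1992).

Section 2 treats the general problem. Section 3 sets up the linear problem and settles what linear controls can do. Section 4 proves the lower bound in (3). Section 5 constructs a compensator whose state can be decoded from a window, and Section 6 converts it into a window control.

## 2. The general problem

Let $X_n\in\mathbb R^d$ be the state, $Z_n$ the control, with values in a compact metric space $U$, and $Y_n$ the observation, with values in a Polish space $W$. We assume the following, as in Borkar (2003, Section 2).

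- Given the history up to time $n$, the pair $(X_{n+1},Y_{n+1})$ has law $\varphi(X_n,Z_n,z,y)\,dz\,\beta(dy)$. Here $\beta$ is a probability measure and $\varphi$ is bounded, continuous and positive.
- There are continuous $\mathscr V,f\ge0$ tending to infinity at infinity, and $c_0>0$, such that
$$\iint\mathscr V(z)\varphi(x,u,z,y)\,dz\,\beta(dy)\le\mathscr V(x)-f(x)+c_0.$$
- The running cost $k$ is bounded and continuous. We normalize it so that $0\le k\le1$.

We also assume that $\beta$ is not a point mass, since otherwise (1) is constant.

A control is strict sense admissible if $Z_n$ is a Borel function of $Y_1,\dots,Y_n$. It is wide sense admissible if it may also depend on an auxiliary random element, independent of $X_0$ and of the noise driving the transitions. In (1), the $Y_n$ with $n\le0$ are given a fixed value. The ergodic cost is

$$J=\limsup_{T\to\infty}\frac1T\sum_{n<T}E[k(X_n,Z_n)].$$

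Only initial laws with $E[\mathscr V(X_0)]<\infty$ are considered. Let $\gamma$ be the infimum of $J$ over these laws and over all wide sense admissible controls.

For a strict sense strategy $\sigma$, let $J_T(x,\sigma)$ be its expected total cost over $T$ steps from $x$. Put $a_T=\inf_{x,\sigma}[J_T(x,\sigma)+\mathscr V(x)]$.

**Lemma 2.1.** *We have $\limsup a_T/T\le\gamma$. For each closed ball $O$ there is $c_O<\infty$ such that, for every $T$, some $\sigma$ satisfies $\int_O(J_T(z,\sigma)-a_T)^+dz\le c_O$.*

**Proof.** Conditioning on $X_0$ and the auxiliary element gives $\sum_{n<T}E[k(X_n,Z_n)]\ge a_T-E[\mathscr V(X_0)]$. This proves the first claim.

Since $a_{T+1}\le a_T+1$, there are $x,\sigma$ with $J_{T+1}(x,\sigma)+\mathscr V(x)\le a_T+2$. Let $u$ be the first action of $\sigma$, and $\sigma^y$ its continuation after observing $y$. Then

$$\iint[J_T(z,\sigma^y)+\mathscr V(z)-a_T]\,\varphi(x,u,z,y)\,dz\,\beta(dy)\le2+c_0-f(x).$$

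The bracket is nonnegative and dominates $(J_T(z,\sigma^y)-a_T)^+$. Hence $x$ lies in the compact set $\{f\le2+c_0\}$. Fix a compact $W_0\subset W$ with $\beta(W_0)>0$. Then $\varphi(x,u,\cdot,\cdot)$ has a positive lower bound on $O\times W_0$ that does not depend on $T$. A suitable $y\in W_0$ gives the second claim. □

**Theorem 2.1.** *For each $\varepsilon>0$ there is a window control with $J\le\gamma+\varepsilon$ for all the initial laws considered.*

**Proof.** It suffices to obtain $\gamma+O(\varepsilon)$ for $\varepsilon<1$. Take a closed ball $O_1\supset\{f\le c_0/\varepsilon^2\}$. Under any control, the expected time spent outside $O_1$ before time $n$ is at most $\varepsilon^2n+O(1)$.

Fix $u_0\in U$. Under this constant control the chain is Feller and has an invariant probability $\mu$, whose density is bounded below on compact sets. The one step laws from $O_1$ are tight and have uniformly bounded densities. Each is therefore dominated by a fixed multiple of $\mu$, up to mass $\varepsilon/2$. So there is a ball $O\supset O_1$ such that $P(X_n\notin O)\le\varepsilon$ for all $n$ when $X_0\in O_1$ and $u_0$ is used.

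Choose $T\ge1/\varepsilon$ with $a_T+\|\varphi\|_\infty c_O\le T(\gamma+\varepsilon)$, and $\sigma$ as in Lemma 2.1. A *cycle* consists of $\lceil\varepsilon T\rceil$ steps of $u_0$ followed by $T$ steps of $\sigma$. Given the history at its start, a cycle has expected cost at most $T(\gamma+4\varepsilon+p)$, where $p$ is the conditional probability that its first part avoids $O_1$. Interrupting a cycle only reduces this cost.

Take $W_1\subset W$ with $0<\beta(W_1)<1$ and an integer $\ell\ge T/\varepsilon$. Call $n$ a mark if $Y_{n-\ell}\notin W_1$ and $Y_{n-\ell+1},\dots,Y_n\in W_1$. Marks are more than $\ell$ apart. If the last $N'$ times contain a mark, run consecutive cycles counted from the latest one. Otherwise use $u_0$. This is a window control.

Each mark starts at most one unfinished cycle. Thus at most $(1+\varepsilon)n/T+O(1)$ cycles start before time $n$. The expected sum of their values of $p$ is at most the expected number that are unfinished or spend their first part outside $O_1$. This is at most $2\varepsilon n/T+O(1)$. The cycles therefore contribute at most $\gamma+O(\varepsilon)$ to $J$.

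From any state in $O_1$, under any control, a mark occurs $\ell+1$ steps later with probability at least some $\delta>0$. An interval of length $N'$ either has half of its states outside $O_1$, or contains at least $N'/(2\ell+2)-2$ disjoint such trials. So, for large $N'$, the expected long run fraction of time not covered by cycles is at most $3\varepsilon$. □

## 3. The linear problem

From here on the spaces are Euclidean, $Y_n=0$ for $n\le0$ in (1), and

$$X_{n+1}=AX_n+BZ_n+w_{n+1},\qquad Y_{n+1}=CX_n+DZ_n+v_{n+1},$$

where:

- the pairs $(w_n,v_n)$ are i.i.d. centred Gaussian with positive definite covariance, independent of $X_0$;
- $(A,B)$ is stabilizable and $(C,A)$ is detectable;
- $k(x,z)=x^TQx+z^TRz$, with $Q$ and $R$ positive definite.

This includes observations of the form $Y_n=C'X_n+v_n'$.

We recall the standard consequences of the two algebraic Riccati equations (see, e.g., Anderson and Moore, 1979). Let $\Pi$ and $L$ be the steady state error covariance and gain of the Kalman filter. We take $X_0\sim N(m_0,\Pi)$, with $m_0$ arbitrary. The conditional law of $X_n$ is then $N(m_n,\Pi)$, where

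$$m_{n+1}=Am_n+BZ_n+L\hat Y_{n+1},\qquad Y_{n+1}=Cm_n+DZ_n+\hat Y_{n+1}.\tag{4}$$

The innovation $\hat Y_{n+1}$ is $N(0,\Sigma)$, $\Sigma>0$, and is independent of the observations and controls up to time $n$.

Let $P$ and $K$ be the Riccati solution and the gain of the regulator, and let $\gamma$ be the optimal ergodic cost. The matrices $A-LC$ and $\bar A=A+BK$ have spectral radius less than one. With $\Delta_n=Z_n-Km_n$, every control of finite cost satisfies

$$\sum_{n<T}\big(E[k(X_n,Z_n)]-\gamma\big)=\sum_{n<T}E[\Delta_n^T(R+B^TPB)\Delta_n]+m_0^TPm_0-E[m_T^TPm_T].\tag{5}$$

Put $\bar C=C+DK$, $G=B-LD$ and $F=\bar A-L\bar C$. Then

$$m_{n+1}=(A-LC)m_n+GZ_n+LY_{n+1}=Fm_n+G\Delta_n+LY_{n+1}.\tag{6}$$

The optimal *compensator* is (6) with $\Delta=0$ and output $Km_n$.

Let $\mathscr N$ be the unobservable subspace of $(K,F)$, and let $\mathscr E$ be the image in $\mathbb R^d/\mathscr N$ of the reachable subspace of $(F,L)$. We keep the letters $F,L,K$ for the induced maps. The *poles* are the eigenvalues of $F$ on $\mathscr E$, with multiplicity. Every other eigenvalue of $F$ is an eigenvalue of $\bar A$ or of $A-LC$, and so lies inside the unit circle.

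If there is no nonzero pole, the compensator is already a window control. We exclude this case and use the notation of (2).

Split $\mathbb R^d/\mathscr N$ into real $F$-invariant *classes* according to the modulus of the eigenvalues. This splits $\mathscr E$ as well. Choose coordinates on $\mathscr E$ adapted to the splitting, so that the coordinate $x^i$, $i\le q$, belongs to the class of modulus $|\lambda_i|$. Extend each $x^i$ to a linear form on $\mathbb R^d/\mathscr N$, and hence on $\mathbb R^d$, that vanishes on the other classes.

We use maximum norms. The letter $c$ denotes positive constants that do not depend on $N$ or on time and may change from line to line.

**Lemma 3.1.** *There is $\theta\in(0,1)$ with the following property. Suppose that $s<n$, $\xi_s=0$, and*

$$\xi_t=F\xi_{t-1}+LY_t+e_t\ \text{ in }\mathscr E,\qquad Z_{t-1}=K\xi_{t-1}+\rho_{t-1},\qquad s<t\le n.$$

*Put $\Gamma=\theta^{n-s}|m_s|+\sum_{t=s+1}^n\theta^{n-t}(|e_t|+|\rho_{t-1}|)$. Then*

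$$|K\xi_n-Km_n|\le c\Gamma,\qquad |m_n|+|\xi_n|+|Y_n|\le c\Gamma+c\sum_{t=s+1}^n\theta^{n-t}|\hat Y_t|.$$

**Proof.** Lift $e_t$ to $\mathbb R^d$ by a fixed linear section and run the same recursion there. This lifts $\xi_t$ without changing $K\xi_t$. By (4) and (6),

$$\xi_t-m_t=(A-LC)(\xi_{t-1}-m_{t-1})+e_t-G\rho_{t-1},$$

$$m_t=\bar Am_{t-1}+BK(\xi_{t-1}-m_{t-1})+B\rho_{t-1}+L\hat Y_t.$$

This system is block triangular with stable diagonal blocks, which gives the estimates. □

By (5), a stationary solution of (4) on $\mathbb Z$ is optimal exactly when $\Delta=0$. So the stationary optimal pair is

$$m_n^*=\sum_{j\ge0}\bar A^jL\hat Y_{n-j},\qquad Z_n^*=Km_n^*.$$

Let $Y^*$ be its observation process. Let $\Sigma^*$ be the covariance of the error in predicting $Y_{n+1}^*$ from $(Y_j^*)_{j\le n}$.

**Lemma 3.2.** $\frac12\log\det\Sigma^*=\frac12\log\det\Sigma+h$.

**Proof.** The transfer function from $\hat Y$ to $Y^*$ is $\Phi(z)=I+\bar C(z-\bar A)^{-1}L$, and

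$$\det\Phi(z)=\det(z-F)/\det(z-\bar A).$$

By the prediction formula of Wiener and Masani (1957), $\log\det\Sigma^*$ is the mean of $\log(|\det\Phi|^2\det\Sigma)$ over the unit circle. By Jensen's formula, the mean of $\log|\det\Phi|$ is $h$. □

The next theorem is an application of classical linear theory. It explains why the case $h>0$ needs a different construction.

**Theorem 3.1.** (i) *$Z_n^*$ is a function of $(Y_j^*)_{j\le n}$ if and only if $h=0$.*

(ii) *If $h=0$, there are linear $N$-window controls with $J\to\gamma$ and $J-\gamma\le e^{-2b_1N+o(N)}$.*

(iii) *If $h>0$, the infimum of $J$ over linear window controls of all lengths exceeds $\gamma$.*

**Proof.** (i) If $Z^*$ is adapted to $Y^*$, then so is $m^*$, by the first form of (6). Hence $\Sigma^*=\Sigma$ and $h=0$. Conversely, $\Sigma^*-\Sigma$ is the conditional covariance of $\bar Cm_n^*$ given $(Y_j^*)_{j\le n}$. If $h=0$, it vanishes by Lemma 3.2. Then $\hat Y$, and therefore $Z^*$, is adapted to $Y^*$.

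(ii) For $0<\kappa\le1$, take $Z_n=K\xi_n$ with $\xi_n=\sum_{j<N}(\kappa F)^jLY_{n-j}\in\mathscr E$. Lemma 3.1 applies with

$$e_n=-(1-\kappa)F\xi_{n-1}-(\kappa F)^NLY_{n-N}.$$

Put $\varepsilon=1-\kappa+\|(\kappa F)^N\|$, and write $\|\cdot\|_T$ for the root mean square over times up to $T$ and over the probability space. We have

$$\|\xi\|_T+\|Y\|_T\le c(1+\|e\|_T),\qquad \|e\|_T\le c\varepsilon(\|\xi\|_T+\|Y\|_T).$$

For small $\varepsilon$, this gives $\|e\|_T\le c\varepsilon$. Then $J-\gamma\le c\varepsilon^2$, by Lemma 3.1 and (5). If $b_1>0$, take $\kappa=1$. If $b_1=0$, let $\kappa\uparrow1$ slowly as $N\to\infty$.

(iii) For a linear window control of finite cost, let $\Psi$ and $\Phi_\psi$ be the transfer functions from $\hat Y$ to $\Delta$ and to $Y$. Since $Q>0$, we have $\liminf E|m_T|^2<\infty$. So (5) shows that the sum of the squared coefficients of $\Psi$ is at most $c(J-\gamma)$.

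By (4), $\Phi_\psi-\Phi$ is a fixed stable transfer function times $\Psi$. Hence $J\to\gamma$ would imply $\Phi_\psi\to\Phi$ locally uniformly in $|z|>1$.

On the other hand, (1), (4) and (6) express $\hat Y$ as a stable causal filter of $Y$. So $\det\Phi_\psi$ has no zero in $|z|>1$, whereas $\det\Phi(\lambda_1)=0$. This contradicts Hurwitz's theorem. □

## 4. The lower bound

In this section the function $\psi$ in (1) may depend on $n$. Fix $a>0$ and put $\eta=e^{-aN}$. Suppose that, for infinitely many $N$, some $N$-window control has $J\le\gamma+\eta^2$. We shall show that $a\le\alpha$.

By (5) and $\liminf E|m_T|^2<\infty$, there are arbitrarily large $T$ with $\sum_{t<T}E|\Delta_t|^2\le cT\eta^2$. For each $N$ we take such a $T$, as large as needed. Write $\langle\cdot\rangle$ for the average over $2N\le t\le T-2N$. For random vectors, write $U_t=O(x)$ if $\langle E|U_t|^2\rangle\le cx^2$.

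Construct $m^*$ and $Y^*$ from the same innovations, extended independently to nonpositive times. Since $m_{n+1}-m_{n+1}^*=\bar A(m_n-m_n^*)+B\Delta_n$, we have

$$\Delta_{t+j},\quad m_{t+j}-m_{t+j}^*,\quad Y_{t+j}-Y_{t+j}^*\ =\ O(\eta),\qquad |j|<2N.\tag{7}$$

Let $\mathsf H$ and $\mathsf I$ denote differential entropy and mutual information. By (4),

$$\mathsf H(Y_{n+1}\mid Y_1,\dots,Y_n)=h_0:=\tfrac12\log\det(2\pi e\Sigma).\tag{8}$$

For $1\le\tau\le N$, put

$$Y_t^+=(Y_{t+1},\dots,Y_{t+N+d}),\qquad Y_t^-=(Y_{t-\tau+1},\dots,Y_t).$$

**Lemma 4.1.** *We have*

$$\langle\mathsf I(Y_1,\dots,Y_t;Y_t^+)\rangle\le Nh+o(N),\qquad \langle\mathsf I(Y_t^-;Y_t^+)\rangle\le\tau h+o(N).$$

**Proof.** Let $\varepsilon>0$. By Lemma 3.2, some linear predictor of finite order for $Y^*$ has a residual with entropy at most $h_0+h+\varepsilon$. Apply the same predictor to $Y$. By (7), the averaged second moment matrix of the residual changes by $o(1)$.

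Now use the chain rule, the Gaussian upper bound on entropy, and the concavity of $\log\det$. For either block $Y_t^\pm$, of length $n$ say, the averaged entropy is at most $n(h_0+h+2\varepsilon)+c_\varepsilon$ when $N$ is large. With (8), this proves the first inequality.

The block $(Y_t^-,Y_t^+)$ consists of $Y_{t-\tau}^+$ followed by $\tau$ further observations. By (8), its entropy is at least $\mathsf H(Y_{t-\tau}^+)+\tau h_0$. Hence

$$\mathsf I(Y_t^-;Y_t^+)\le\mathsf H(Y_t^-)-\tau h_0+\mathsf H(Y_t^+)-\mathsf H(Y_{t-\tau}^+).$$

Each of the last two entropies lies between $(N+d)h_0$ and $cN\log T$, because $E|Y_n|^2\le cT$ for $n\le T$. Their difference telescopes, so its average is at most $cN^2(\log T)/T$. This proves the second inequality. □

**Lemma 4.2.** *For $i\le q$, there is a function $\hat m_t^i$ of $Y_t^+$ with*

$$m_t^i-\hat m_t^i=O\big(e^{-(a-b_i)N+o(N)}\big).$$

**Proof.** The block $Y_t^+$ determines $Z_{t+N},\dots,Z_{t+N+d-1}$. By (6) and (7), it determines $KF^jm_{t+N}$, $0\le j<d$, up to $O(\eta)$. It therefore determines $m_{t+N}$ modulo $\mathscr N$ up to $O(\eta)$. In the class of modulus $|\lambda_i|$,

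$$m_t=F^{-N}m_{t+N}-\sum_{j=1}^NF^{-j}(LY_{t+j}+G\Delta_{t+j-1}).$$

On this class, $\|F^{-j}\|\le cN^de^{b_iN}$ for $j\le N$. The claim follows from (7). □

**Lemma 4.3.** *Let $U_t$ be square integrable and of the form*

$$U_t=S(Y_{t-d+1},\dots,Y_t)+U_t',$$

*where $S$ is a fixed surjective linear map and $U_t'$ is a function of $Y_1,\dots,Y_{t-d}$. Suppose that each coordinate $U_t^i$ can be estimated from $Y_t^+$ with error $O(e^{-\beta_iN+o(N)})$. Then*

$$\langle\mathsf I(U_t;Y_t^+)\rangle\ge N\sum_i\beta_i-o(N).$$

**Proof.** Complete $S$ to an invertible map $(S,S')$. By (8) and the subadditivity of conditional entropy,

$$\mathsf H(U_t)\ge dh_0-c-\mathsf H\big(S'(Y_{t-d+1},\dots,Y_t)\big).$$

The observations have bounded averaged second moments, so $\langle\mathsf H(U_t)\rangle\ge-c$. The Gaussian bound applied to the estimation errors gives $\langle\mathsf H(U_t\mid Y_t^+)\rangle\le-N\sum_i\beta_i+o(N)$. □

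**Theorem 4.1.** *Even if $\psi$ is allowed to depend on time,*

$$\limsup_{N\to\infty}\,-\frac1{2N}\log(\gamma_N-\gamma)\le\alpha.$$

**Proof.** We check that $a$ satisfies both constraints in (2).

First let $U_t$ consist of those coordinates of $F^dm_{t-d}+\sum_{j<d}F^jLY_{t-j}$ for which $b_i<a$. It has the form required in Lemma 4.3, because $\mathscr E$ is reachable. By (6), $U_t^i-m_t^i=O(\eta)$. So Lemma 4.2 allows us to take $\beta_i=a-b_i$. Since $U_t$ is a function of $Y_1,\dots,Y_t$, Lemma 4.1 gives

$$\sum_i(a-b_i)^+\le h.$$

Next consider the indices with $0<b_i<a$. Choose $\kappa\in(0,1)$ such that $\kappa b_i\le a-b_i$ for all of them, and put $\tau=\lfloor\kappa N\rfloor$. Let $U_t$ consist of the corresponding coordinates of $\sum_{j<\tau}F^jLY_{t-j}$. By (6) and (7),

$$m_t^i-U_t^i=(F^\tau m_{t-\tau})^i+O(\eta)=O\big(e^{-\kappa b_iN+o(N)}\big).$$

By Lemma 4.2 we may now take $\beta_i=\kappa b_i$. This time $U_t$ is a function of $Y_t^-$. The second inequality of Lemma 4.1 therefore gives

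$$\kappa\sum_{b_i<a}b_i\le\kappa h.\qquad\square$$

## 5. The coded compensator

Assume that $h>0$. Fix $a>0$ such that

$$\sum_i(a-b_i)^+<h,\qquad \sum_{b_i<a}b_i<h.\tag{9}$$

Throughout, $N$ is sufficiently large, and

$$\eta=e^{-aN},\qquad \ell=\lceil\log^2N\rceil,\qquad g=\lceil\log^8N\rceil,\qquad M=e^{N^{1/3}}.$$

We begin with the substitute for a clock. Let $Y_n^1$ be the first coordinate of $Y_n$, and let $\{\cdot\}$ denote the fractional part. Give time $n$ the *label* $\lfloor\nu\{Y_n^1\}\rfloor$, where $\nu=\lceil e^{N^2}\rceil$. There is a *collision* at $n$ if its label equals one of the preceding $\ell$ labels.

By (4), the conditional density of $\{Y_n^1\}$ given the past lies between $1/c$ and $c$, under every control. So the conditional probability of a collision is at most $c\ell e^{-N^2}$.

**Lemma 5.1.** *There is a time-invariant rule that decides from $Y_{n-4\ell},\dots,Y_n$ whether $n$ is a mark, with the following properties. Marks are more than $\ell$ apart. If there is no collision in $[n-g,n]$, then there is a mark in $(n-g,n]$.*

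**Proof.** We use Linial's reduction. There are $\nu$ subsets of a set of size $c\ell^2\log\nu$, none of which is covered by $\ell$ others. To see this, put each element in each subset independently with probability $1/(\ell+1)$, and use a union bound.

Associate these subsets with the labels. Recolour time $n$ with the least element of its subset that belongs to none of the preceding $\ell$ subsets, or with a default colour if there is no such element. In the absence of collisions, times within distance $\ell$ receive different colours. A second application of the same step reduces the number of colours to $\nu'\le c\ell^2\log N$.

Declare $n$ a mark if the final colour of $n-\ell$ strictly exceeds those of all other times within distance $\ell$ of $n-\ell$. Marks are then more than $\ell$ apart. In the absence of collisions, we can start at any time and move repeatedly to a larger colour within distance $\ell$. This reaches a strict local maximum within distance $\nu'\ell$. Since $(2\nu'+10)\ell<g$, the lemma follows. □

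Write $\mathscr E=\mathscr E^+\oplus\mathscr E^-\oplus\mathscr E^0$, according as the modulus of the poles lies in $(1,\infty)$, in $(e^{-a},1]$ or in $[0,e^{-a}]$. Components will carry the same superscripts. Put $j_0=\dim\mathscr E^+$ and $j_1=\dim(\mathscr E^+\oplus\mathscr E^-)$, and let

$$\delta_i=\eta e^{b_iN},\qquad \mathsf D=\operatorname{diag}(\delta_1,\dots,\delta_{j_1}).$$

The $\delta_i$ are exponentially small. The matrix $\mathsf D$ commutes with $F$, and $|\det F|=e^h$ on $\mathscr E^+$.

A *code* is a family $\Theta_0,\dots,\Theta_{N-1}$ of real $j_0\times j_1$ matrices. Given a code, we define a recursion for a vector $\zeta_n\in\mathscr E^+\oplus\mathscr E^-$ and a counter $\iota\in\{0,\dots,N-1\}$. Let $\zeta_n'$ be the component of $F\zeta_{n-1}+LY_n$ in this space. If $n$ is not a mark, set $\zeta_n=\zeta_n'$. If $n$ is a mark, increase $\iota$ by one modulo $N$ and set

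$$z=\lfloor\mathsf D^{-1}\zeta_n'\rfloor\in\mathbb Z^{j_1},\qquad \zeta_n=\mathsf D\Big(z+\frac\iota N\,\mathbf e_1+\frac1{4N}\{\Theta_\iota z\}\Big).\tag{10}$$

Here $\mathbf e_1$ is the first coordinate vector, and $\{\Theta_\iota z\}\in[0,1)^{j_0}$ is regarded as an element of $\mathscr E^+$. Thus the counter and a checksum of the rounded state are written into the fine digits of the unstable coordinates. The correction $r_n=\zeta_n-\zeta_n'$ satisfies $|r_n^i|\le\delta_i$.

Start the recursion at a time $s$, with $\zeta_s=0$ and $\iota=0$. Its *output* is $K\xi_n$, where

$$\xi_n^+=\zeta_n^+,\qquad \xi_n^-=\zeta_n^--\sum_{j<N}F^jr_{n-j}^-,\qquad \xi_n^0=\sum_{j<N}F^j(LY_{n-j})^0.\tag{11}$$

Terms with time index at most $s$ are omitted, here and in the next formula. Direct substitution gives $\xi_n=F\xi_{n-1}+LY_n+e_n$, with

$$e_n=r_n^++F^Nr_{n-N}^--F^N(LY_{n-N})^0.$$

By the choice of the $\delta_i$,

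$$|e_n|\le cN^d\eta\Big(1+\max_{s\le t<n}|Y_t|\Big),\qquad |\zeta_n|\le|\xi_n|+1.\tag{12}$$

We now show that the state can be recovered from the observations that follow it. Let $t_0\in(n-N-g,n-N]$ be a mark. A *candidate* is a pair $(\iota,z)$, which specifies the state at $t_0$ through the second formula in (10). It is *acceptable* if the recursion started from it and driven by $Y_{t_0+1},\dots,Y_n$ satisfies $|\zeta_t|\le M$ for $t_0\le t\le n$.

**Lemma 5.2.** *There is a code such that, for every observation sequence with no collision in $[t_0,n]$, at most one candidate is acceptable.*

**Proof.** Suppose that $(\iota,z)$ and $(\tilde\iota,\tilde z)$ are distinct acceptable candidates.

*Step 1: the counters agree.* In the class of modulus $|\lambda_1|$,

$$\tilde\zeta_{t_0}-\zeta_{t_0}=F^{-(n-t_0)}(\tilde\zeta_n-\zeta_n)-\sum_{t_0+\ell<t\le n}F^{-(t-t_0)}(\tilde r_t-r_t).$$

The right side has norm at most $cN^dM|\lambda_1|^{-N}+c\eta|\lambda_1|^{-\ell/2}$. By (9), $j_0a<h\le j_0\log|\lambda_1|$, so this bound is $o(\eta/N)$.

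If $\iota\ne\tilde\iota$, however, (10) shows that the first coordinate of the left side has modulus at least $3\eta/(4N)$. Hence $\iota=\tilde\iota$, whatever the code.

*Step 2: differences.* Let $t_0<\dots<t_p$ be the marks in $[t_0,n]$, and put $\tau_i=t_{i+1}-t_i\in(\ell,g]$. Let $x_i\in\mathbb Z^{j_1}$ be the difference of the two rounded states $z$ at $t_i$. The observations cancel in the difference, so

$$\Big|x_{i+1}-F^{\tau_i}\Big(x_i+\frac{\omega_i}{4N}\Big)\Big|<1\tag{13}$$

for some $\omega_i\in(-1,1)^{j_0}$ congruent to $\Theta_{\iota+i}x_i$ modulo $\mathbb Z^{j_0}$. The subscript of $\Theta$ is read modulo $N$.

Call any collection $(\iota;\tau_0,\dots,\tau_{p-1};x_0,\dots,x_p)$ a *chain* if $p\ge1$, all $\tau_i\in(\ell,g]$, the duration $\tau=\sum\tau_i$ is at most $N+g$, the vectors $x_0,\dots,x_{p-1}$ are nonzero, and (13) holds. Stopping at the first zero difference, if there is one, our two candidates give a chain of one of two types:

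(a) $x_p=0$;

(b) $\tau\ge N-g$, $|\mathsf Dx_0|\le3M$ and $|\mathsf Dx_p|\le3M$.

The definition of a chain does not involve the observations. It is therefore enough to find a code that has no chain of either type.

*Step 3: a random code.* Choose all entries of the $\Theta$'s independently and uniformly in $[0,1)$. If $x_i\ne0$, then $\Theta_{\iota+i}x_i$ is uniform on the torus. Since $p<N$, the matrices used along a chain are independent.

The $\mathscr E^-$ component of (13) does not involve the code. Given $x_0^-$, it leaves at most $2^{j_1p}$ choices for $x_1^-,\dots,x_p^-$.

For fixed $x_i\ne0$ and $x_{i+1}$, the probability of the $\mathscr E^+$ component of (13) is at most

$$\operatorname{Leb}\Big\{\omega\in(-1,1)^{j_0}:\ \Big|x_{i+1}^+-F^{\tau_i}\Big(x_i^++\frac\omega{4N}\Big)\Big|<1\Big\}.$$

The cubes $x_i^++(-1,1)^{j_0}/(4N)$ are disjoint as $x_i^+$ ranges over $\mathbb Z^{j_0}$. So the sum of this bound over $x_i^+$ is at most $(8N)^{j_0}e^{-h\tau_i}$.

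Sum successively over $x_0^+,\dots,x_{p-1}^+$, and then over the $\mathscr E^-$ components, the gaps, $\iota$ and $p$. Since $1\le p\le\tau/\ell$, the expected number of chains with prescribed $\tau$, $x_0^-$ and $x_p^+$ is at most

$$N^{c\tau/\ell}e^{-h\tau}\le e^{-(h-c/\log N)\tau}.\tag{14}$$

For type (a), solve (13) backwards in $\mathscr E^-$ from $x_p=0$. This bounds the $i$th coordinate of $x_0$ by $c\tau^{d}e^{b_i\tau}$, for $j_0<i\le j_1$. The expected number of such chains is thus at most

$$\sum_{\tau>\ell}c\tau^{d^2}\exp\Big[-\Big(h-\sum_{b_i<a}b_i-\frac c{\log N}\Big)\tau\Big].$$

This tends to zero by the second inequality in (9).

For type (b), the number of possible pairs $(x_0^-,x_p^+)$ is at most

$$\prod_{i\le j_1}\frac{7M}{\delta_i}=\exp\Big[N\sum_i(a-b_i)^++o(N)\Big].$$

By (14) and the first inequality in (9), the expected number of these chains also tends to zero. Hence some code has no chain of either type. □

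We fix such a code from now on.

## 6. The window control

Lemma 5.2 applies only while the coded compensator is running normally. We still have to start it, and to keep the plant stable after a rare failure.

For this we use a fallback control $\bar Z_n$. If $(n-g,n]$ contains a mark, let $s$ be the latest one and put

$$\bar Z_n=K\sum_{j<n-s}F^jLY_{n-j}.$$

Otherwise put $\bar Z_n=0$. Thus the optimal compensator is restarted from zero at every mark. With $\mathbf x_n=(m_n,Y_{n-2g+1},\dots,Y_n)$, the control $\bar Z_n$ depends only on the last $2g$ observations, and $|\bar Z_n|\le e^{cg}|\mathbf x_n|$.

**Lemma 6.1.** *Let $Z_n=\bar Z_n+\rho_n$ be a strict sense control with $|\rho_n|\le M$. If there is no collision in $(s,n]$, then*

$$|\mathbf x_n|\le e^{cg^2}\Big(\theta^{(n-s)/2}|\mathbf x_s|+\max_{s<t\le n}(|\rho_{t-1}|+|\hat Y_t|)\Big).\tag{15}$$

*Moreover, $\limsup_{n\to\infty}E|\mathbf x_n|^4\le e^{o(N)}$.*

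**Proof.** In all circumstances,

$$|\mathbf x_{t+1}|\le e^{cg}(|\mathbf x_t|+|\rho_t|+|\hat Y_{t+1}|).\tag{16}$$

This proves (15) when $n-s\le4g$.

Otherwise, there is a mark within $g+1$ steps of $s$, and the later gaps lie in $(\ell,g]$. Apply (16) up to the first mark, and Lemma 3.1 with $e=0$ between successive marks. Over a gap of length $\tau$, the coefficient of $|m|$ is $c\theta^\tau\le\theta^{\tau/2}\le1/2$. Iterating gives (15).

Choose $T_0\le cg^2$ so that the coefficient of $|\mathbf x_s|$ in (15) is at most $1/4$ when $n=s+T_0$. The conditional probability of a collision in $(s,s+T_0]$ is at most $e^{-N^2/2}$. Using (16) on that event, we obtain

$$\|\mathbf x_{s+T_0}\|_4\le\big(\tfrac14+e^{cg^3-N^2/8}\big)\|\mathbf x_s\|_4+e^{cg^3}M.$$

Iterating this inequality, and using (16) at intermediate times, proves the moment bound. □

Put $n_0=\lceil\sqrt N\rceil$. Call $t$ a *reset* if $\{Y_t^1\}<p_0:=e^{-N^{3/2}}$. At time $n$, form a *proposal* as follows.

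- Suppose that $(n-N-2n_0,n]$ contains a reset, and let $t$ be the latest one. If $n<t+n_0$, propose $\bar Z_n$. Otherwise propose the output of the coded compensator started at $t+n_0$.
- Suppose that it contains no reset. Let $t_0$ be the latest mark in $(n-N-g,n-N]$. If $t_0$ exists and exactly one candidate is acceptable, propose the output (11) computed from that candidate. Otherwise propose $\bar Z_n$.

Let $Z_n$ be the proposal if it is within distance $M$ of $\bar Z_n$, and let $Z_n=\bar Z_n$ if it is not. This defines an $(N+2n_0)$-window control, and Lemma 6.1 applies to it.

**Lemma 6.2.** *This control has $J-\gamma\le e^{-2aN+o(N)}$.*

**Proof.** Put $T=\lceil p_0^{-2}\rceil$. For $n>2T$, let $\Omega_n$ be the event that:

- $|\mathbf x_{n-2T}|\le e^{N^2}$;
- throughout $(n-2T,n]$ there is no collision and $|\hat Y_t|\le N$;
- there is a reset in $(n-T,n]$, but none in $(n-N^2,n]$.

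By Lemma 6.1 and the bounds on the conditional density of $\{Y_t^1\}$,

$$\limsup_{n\to\infty}P(\Omega_n^c)\le cTe^{-N^2/c}+(1-p_0/c)^T+cN^2p_0\le e^{-N^{5/4}}.\tag{17}$$

Work on $\Omega_n$. Let $t$ be the latest reset up to time $n$, and put $s=t+n_0$. By (15), $|\mathbf x_t|\le M^2$. On $[t,s)$ we have $\rho=0$, and $\theta^{n_0/2}M^2\le1$. A second application of (15) therefore gives $|\mathbf x_s|\le\Lambda$, where $\Lambda=e^{cg^2}\ge N$.

Let $\zeta$ and $\xi$ belong to the coded compensator started at $s$ and driven by the actual observations. We claim that, for $s\le v\le n$,

$$Z_v=K\xi_v,\qquad |m_v|+|\xi_v|+|Y_v|\le c\Lambda.\tag{18}$$

We argue by induction on $v$. At $v=s$ the inequality is already known. If $v>s$ and (18) holds at the earlier times, then (12) gives $|e_j|\le1$ for $s<j\le v$. Lemma 3.1 then gives the inequality at $v$, with a constant that does not depend on $v$. In either case it follows that $|\zeta_j|\le M$ for $s\le j\le v$, and that $|K\xi_v-\bar Z_v|\le M$.

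It remains to check that the proposal is $K\xi_v$. This holds by definition while the reset $t$ is in the window. Once it has left, $v\ge s+N+n_0$. The mark $t_0$ then exists by Lemma 5.1, and $t_0>s$. The true state at $t_0$ is an acceptable candidate, and by Lemma 5.2 it is the only one. Since $t_0\le v-N$, this candidate and the window determine every term of (11). This proves (18).

Now (12), Lemma 3.1 and $n-s\ge N^2-n_0$ give $|\Delta_n|\le\eta e^{o(N)}$ on $\Omega_n$. Lemma 6.1 also gives $\limsup_nE|\Delta_n|^4\le e^{o(N)}$. By (17) and the Cauchy–Schwarz inequality,

$$\limsup_{n\to\infty}E|\Delta_n|^2\le\eta^2e^{o(N)}+e^{o(N)-N^{5/4}/2}.$$

The lemma follows from (5). □

Combining the two bounds, we arrive at the main result.

**Theorem 6.1.** *Consider the LQG problem under the hypotheses of Section 3, with at least one nonzero pole, and let $\alpha$ be given by (2). Then $\gamma_N\downarrow\gamma$. If $h=0$, or if $|\lambda_1\cdots\lambda_j|\ne1$ for every $j\le q$, then*

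$$\lim_{N\to\infty}\,-\frac1{2N}\log(\gamma_N-\gamma)=\alpha.$$

*In the remaining case, all limit points of this sequence lie in $[\alpha',\alpha]$, where $\alpha'>0$ is the supremum of the numbers $a$ satisfying (9). The same statements hold if $\psi$ may depend on time.*

**Proof.** Theorem 4.1 bounds the limit points above by $\alpha$. If $h=0$, then $\alpha=b_1$, and Theorem 3.1(ii) gives both the convergence and the rate.

Let $h>0$. Then (9) holds for all small $a>0$. Since $\gamma_N$ is nonincreasing and $n_0=o(N)$, Lemma 6.2 bounds the limit points below by $\alpha'>0$.

Finally, let $0<a<\alpha$. The first inequality in (9) holds because $b_1=0$, so that its left side is strictly increasing in $a$. For the second, note that

$$h-\sum_{b_i<a}b_i=\log|\lambda_1\cdots\lambda_{j_1}|.$$

This is nonnegative by (2), and it is positive if no such product has modulus one. In that case $\alpha'=\alpha$.

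The controls constructed are time-invariant, while Theorem 4.1 allows dependence on time. This proves the last statement. □

For an illustration, take

$$X_{n+1}=sX_n+Z_n+w_{n+1},\qquad Y_{n+1}=X_n+v_{n+1},\qquad k(x,z)=x^2+z^2,$$

with $s>0$ and independent standard Gaussian noises. The pole is $2\varrho-s$, where $\varrho\in(0,1)$ solves $\varrho+1/\varrho=s+2/s$. For $s=2$ it equals $1-\sqrt5$. In this scalar problem, therefore, the stationary optimal control is not a function of the past observations and linear window controls do not approach the optimum, while

$$\gamma_N-\gamma=(\sqrt5-1)^{-2N+o(N)}.$$

Independent products of these scalar systems realize every finite list of positive moduli. They show that both constraints in (2) are needed. For the moduli $e^3,e^{-2}$, the first constraint gives $\alpha=5/2$. This exceeds the exponent $2$ of the second system taken alone, because the first system stores part of its state. For the moduli $e^3,e^{-2},e^{-2}$, the first constraint would allow $7/3$, but the second gives $\alpha=2$.

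## References

Adamek, J., Schlüter, N., Schulze Darup, M., 2024. On the design of stabilizing FIR controllers. In: Proceedings of the 10th International Conference on Control, Decision and Information Technologies.

Anderson, B.D.O., Moore, J.B., 1979. Optimal Filtering. Prentice-Hall, Englewood Cliffs, NJ.

Borkar, V.S., 2003. Dynamic programming for ergodic control with partial observations. Stochastic Process. Appl. 103, 293–310.

Demirci, Y.E., Kara, A.D., Yüksel, S., 2024. Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations. SIAM J. Control Optim. 62. arXiv:2312.14111.

Elia, N., 2004. When Bode meets Shannon: control-oriented feedback communication schemes. IEEE Trans. Automat. Control 49, 1477–1488.

Fleming, W.H., Pardoux, E., 1982. Optimal control for partially observed diffusions. SIAM J. Control Optim. 20, 261–285.

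Kara, A.D., Yüksel, S., 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. J. Mach. Learn. Res. 23. arXiv:2010.07452.

Khargonekar, P.P., Poolla, K., Tannenbaum, A., 1985. Robust control of linear time-invariant plants using periodic compensation. IEEE Trans. Automat. Control 30, 1088–1096.

Kutay, E., Eryilmaz, A., Shroff, N., 2026. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

Linial, N., 1992. Locality in distributed graph algorithms. SIAM J. Comput. 21, 193–201.

Mitter, S.K., Sahai, A., 1999. Information and control: Witsenhausen revisited. In: Learning, Control and Hybrid Systems, Lecture Notes in Control and Information Sciences, Vol. 241. Springer, London, pp. 281–293.

Schalkwijk, J.P.M., Kailath, T., 1966. A coding scheme for additive noise channels with feedback I: no bandwidth constraint. IEEE Trans. Inform. Theory 12, 172–182.

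Sukhavasi, R.T., Hassibi, B., 2016. Linear time-invariant anytime codes for control over noisy channels. IEEE Trans. Automat. Control 61, 3826–3841.

Wiener, N., Masani, P., 1957. The prediction theory of multivariate stochastic processes I. Acta Math. 98, 111–150.

Witsenhausen, H.S., 1968. A counterexample in stochastic optimum control. SIAM J. Control 6, 131–147.

Youla, D.C., Bongiorno, J.J., Lu, C.N., 1974. Single-loop feedback-stabilization of linear multivariable dynamical plants. Automatica 10, 159–173.

Yu, H., Bertsekas, D.P., 2008. On near optimality of the set of finite-state controllers for average cost POMDP. Math. Oper. Res. 33, 1–11.
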